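\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\cM{\mathcal M}
\newcommand\cN{\mathcal N}
\newcommand\cP{\mathcal P}
\newcommand\rC{{\rm C}}
\newcommand\rNC{{\rm NC}}
\newcommand\one{\mathbf 1}

\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf How small a coalition can prevent the tragedy of the commons?\\ A Sharp Law for Scalar Linear Quadratic Open-Loop Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dayan{\i}kl{\i} and Lauri\`ere asked how altruism can prevent the tragedy of the commons and proposed two linear quadratic models. In the first, every agent is partly altruistic. In the second, a fraction $q$ of the agents forms a coalition. We answer the question in their scalar open-loop setting, with identical coefficients for all agents and a nonzero initial mean. We treat the whole regime in which the mean state of a selfish mean field population grows exponentially. In the first model the growth disappears if and only if altruism reaches an explicit threshold, which can be arbitrarily close to full altruism. For a coalition there is no threshold. The $N$-agent game has a unique equilibrium for every horizon, and for $q\le 1/2$ the largest amplification of the expected mean, over all horizons, is of exact order $\min\{q^{-\kappa},N^{\kappa_0}\}$ with explicit exponents. For fixed $q$ the social cost is at most linear in the horizon, uniformly in $N$. The mean field equilibrium originally proposed for the second model misses this effect: we show that it is not the limit of the finite game, and we identify the correct limit of the group means.
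\end{abstract}

\section{Introduction}

Mean field games (MFG) describe large populations of selfish agents, and mean field control (MFC) describes populations that minimize a common cost~\cite{LL,HMC,CD}. The tragedy of the commons~\cite{Hardin} is an extreme gap between the two. The population could keep a shared quantity under control, but no individual has a reason to do so. Real communities often escape this outcome without being fully cooperative~\cite{Ostrom}. How much cooperation is needed, and in what form?

To study this question, Dayan{\i}kl{\i} and Lauri\`ere~\cite{DL24} introduced two linear quadratic models. In the \emph{mixed individual} model, each agent internalizes a fraction $\theta$ of the mean field. In the \emph{mixed population} model, a fraction $q$ of the agents minimizes its own average cost and the others are selfish. They characterized the mean field equilibria and gave sufficient conditions for existence. They left open the effect of the two parameters, the application to the tragedy of the commons, and the convergence of the finite games.

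We work in their scalar open-loop setting, with the same coefficients for all agents and a nonzero initial mean. We say that the tragedy occurs when the mean state of the MFG grows exponentially, at a rate $r>0$. Its cost is then exponential in the horizon $T$, while the MFC cost is $O(1+T)$. This happens exactly under Assumption~\ref{as:T}, and under that assumption we prove the following.
\begin{itemize}
\item \emph{Individual altruism has a threshold.} In the mixed individual mean field model, the growth disappears if and only if $\theta\ge\theta_*$, for an explicit $\theta_*\in(0,1)$ (Proposition~\ref{pr:MI}).
\item \emph{A coalition has none.} The $N$-agent mixed population game has a unique equilibrium for every horizon (Theorem~\ref{th:exist}). Our main result, Theorem~\ref{th:main}, states that for $1/N\le q\le1/2$ its empirical mean satisfies
\[
\sup_{T>0}\ \sup_{t\le T}\ \frac{|\EE\bar X_t|}{|\EE\bar X_0|}\ \asymp\ \min\{q^{-\kappa},\,N^{\kappa_0}\},
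\]
with the exponents given in~\eqref{eq:exp}. For each fixed $q\in(0,1)$, the social cost is $O(1+T)$ uniformly in $N$.
\item \emph{The proposed mean field limit must be corrected.} The mixed population equilibrium of~\cite{DL24} is not the limit of the finite game, and it does not give $\epsilon$-Nash equilibria with $\epsilon\to0$. For small $q$ it predicts a tragedy that does not take place (Theorem~\ref{th:limit}).
\end{itemize}

In the tragedy regime, an individual state is stable and the mean is unstable. Individual altruism only shifts the rate at which an agent believes her actions fade. A coalition, however small, sees that its actions enter the mean and are amplified there. Its incentive to act grows exponentially with the remaining time and eventually outweighs its small size. The rescue is expensive: each member pays at least of order $q^{-2}$ (Proposition~\ref{pr:pay}).

The equilibrium is governed by a nonsymmetric matrix Riccati equation, and such equations can blow up~\cite{Freiling}. We study the $2\times2$ minors of its linearization, following the classical use of compound matrices and total positivity~\cite{Schwarz,Muldowney}. The system of minors has negative couplings. The main step is to lift it to a positive system with one more variable, which gives both global solvability and estimates uniform in $N$, $q$ and $T$.

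Interpolations between MFG and MFC were introduced in~\cite{CDDL}. The follow-up~\cite{DL25} extends the two mixed models beyond the linear quadratic case and studies the effect of altruism on a fishery numerically. It also proves approximation results under technical conditions, for a finite game that differs from that of~\cite{DL24}: a cooperative agent interacts with her own law rather than with the coalition's empirical distribution. Fujii~\cite{Fujii} studied games between cooperative and non-cooperative populations. He pointed out that the impact of a cooperative group survives in the limit, so that approximation results need stronger assumptions. The same feature is known for major players~\cite{CZ}, and it is the source of the discrepancy in Theorem~\ref{th:limit}. The price of anarchy of linear quadratic MFGs is analyzed in~\cite{CGT} for nonnegative coefficients, which excludes our regime. Cohen~\cite{Cohen} studies coalitions that deviate from a Nash equilibrium, at a fixed horizon and with interaction through the cost. There, a profitable deviation by a small mass $q$ moves the mean by $O(q^2)$. Long-horizon estimates for $N$-player games without coalitions appear in~\cite{CJ,CZi}.

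Section~\ref{sec:finite} presents the finite game and Section~\ref{sec:mf} the mean field models. The results and their proofs are in Section~\ref{sec:main}.

\section{Finite population version}\label{sec:finite}

We use the mixed population model of~\cite{DL24} with the same coefficients in both groups. In terms of the notation used there, we set
\[
b=b_X,\quad \beta=b_\mu,\quad a=b+\beta,\quad k=b_\alpha^2/c_\alpha,\quad c=c_X,\quad \gamma=c_\mu,\quad g=c_T,
\]
and we take $u=b_\alpha\alpha$ as the control. The constants $k,c,\gamma,g$ are positive. Agent $i\in\{1,\dots,N\}$ has dynamics and cost
\begin{align*}
dX^i_t&=(bX^i_t+\beta\bar X_t+u^i_t)\,dt+\sigma\,dW^i_t,\qquad \bar X_t=\frac1N\sum_{j}X^j_t,\\
J^i&=\frac12\,\EE\Big[\int_0^T\Big(\frac{(u^i_t)^2}{k}+c(X^i_t)^2+\gamma\bar X_t^2\Big)dt+g(X^i_T)^2\Big].
\end{align*}
The $W^i$ are independent Brownian motions. The initial states are i.i.d., independent of the noises and square integrable, with mean $m_0\neq0$. Controls are open-loop: they are square integrable processes, progressively measurable for the filtration of all initial states and noises.

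The coalition $\rC$ has $n$ members, with $1\le n\le N-1$. The other agents form the set $\rNC$. We write
\[
q=n/N,\qquad p=1-q,\qquad \varepsilon=1/N .
\]
The case $n=1$ is the fully non-cooperative game.

\begin{definition}[Mixed population equilibrium]
A control profile is an $\epsilon$-Nash equilibrium if no agent $i\in\rNC$ can lower $J^i$ by more than $\epsilon$ by changing $u^i$, and the coalition cannot lower $J^\rC=\frac1n\sum_{i\in\rC}J^i$ by more than $\epsilon$ by changing $(u^i)_{i\in\rC}$. It is an equilibrium if this holds with $\epsilon=0$. Its social cost is $\frac1N\sum_iJ^i$.
\end{definition}

The letter $K$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on $(b,\beta,k,c,\gamma,g)$. We write $x\lesssim y$ for $x\le Ky$, and $x\asymp y$ for $x\lesssim y\lesssim x$. Upper bounds on costs may also depend on $\sigma$ and on the initial law.

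\section{Mean field version}\label{sec:mf}

We recall the two equilibrium notions of~\cite{DL24}.

\subsection{Mixed individual}

Let $\theta\in[0,1]$ be the level of altruism, denoted by $1-\lambda$ in~\cite{DL24}. Given a deterministic flow $(m_t)$, the representative agent solves the problem of Section~\ref{sec:finite} with two replacements. In the drift, $\bar X_t$ becomes $(1-\theta)m_t+\theta\EE X_t$. In the cost, $\bar X_t^2$ becomes $(1-\theta)m_t^2+\theta(\EE X_t)^2$.

\begin{definition}[Mixed Individual MFNE]
An MI-MFNE is a flow $(m_t)$ together with an optimal control for which $\EE X_t=m_t$ for all $t$.
\end{definition}

The values $\theta=0$ and $\theta=1$ give the MFG and the MFC problem.

\subsection{Mixed population}

Each group has a representative agent, and $\bar X_t$ is replaced by $m_t=px^\rNC_t+qx^\rC_t$, where $x^\rNC$ and $x^\rC$ are the group means. The non-cooperative agent takes both flows as given. The cooperative agent takes $x^\rNC$ as given and treats $x^\rC$ as the expectation of her own state.

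\begin{definition}[Mixed Population MFE]
An MP-MFE is a pair of optimal controls whose expected states are $x^\rNC$ and $x^\rC$.
\end{definition}

\section{Main results}\label{sec:main}

\begin{assumption}[Tragedy regime]\label{as:T}
We have $\beta>0$ and $ab+kc<0$.
\end{assumption}

Under this assumption $b<0<a$. We define
\begin{equation}\label{eq:exp}
r=\frac{\beta-\sqrt{(a+b)^2+4kc}}{2},\qquad \rho=\sqrt{b^2+kc},\qquad
\kappa_0=\frac r{a+r},\qquad \kappa=\max\Big\{\frac{2r}{a+r},\frac r{\rho+r}\Big\}.
\end{equation}
The number $r$ is the smaller root of $(a-r)(|b|-r)=kc$. Hence $0<r<a$ and $r<|b|<\rho$.

A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. We use four facts about a Metzler matrix $M$.
\begin{itemize}
\item[(M1)] We have $e^{tM}\ge0$ for $t\ge0$. Hence the inequalities $x'\ge Mx+f$ and $x'\le Mx+f$ can be integrated by Duhamel's formula.
\item[(M2)] For a path $i_0\to i_1\to\dots\to i_l$ of distinct indices, $(e^M)_{i_li_0}\ge K^{-1}\prod_jM_{i_{j+1}i_j}$. Here $K$ depends only on the dimension and on a bound for the entries.
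\item[(M3)] If $M$ is irreducible, it has a simple real eigenvalue $\lambda$, its Perron root, that exceeds all diagonal entries and the real parts of all other eigenvalues. All entries of $e^{-\lambda t}e^{tM}$ have positive limits.
\item[(M4)] Let $M$ be $2\times2$ with diagonal $(s_1,s_2)$. Put $h=M_{12}M_{21}$ and $\omega(t)=\int_0^te^{s_1(t-s)+s_2s}ds$. Then, with $K=K(s_1,s_2)$,
\[
(e^{tM})_{11}\le e^{\sqrt h\,t}\big(e^{s_1t}+Kh\,\omega(t)\big),\qquad (e^{tM})_{12}\le M_{12}\,e^{\sqrt h\,t}\,\omega(t).
\]
\end{itemize}
The first two follow by adding a multiple of the identity to $M$ and expanding the exponential. The third is the Perron--Frobenius theorem. For the fourth, the eigenvalues are $\max s_i+\vartheta$ and $\min s_i-\vartheta$, where $\vartheta\ge0$ solves $\vartheta(\vartheta+|s_1-s_2|)=h$. For either ordering $(\lambda,\lambda')$ of them,
\[
e^{tM}=e^{\lambda t}I+(M-\lambda I)\int_0^te^{\lambda(t-s)+\lambda's}ds .
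\]
Take for $\lambda$ the larger eigenvalue if $s_1\ge s_2$, and the smaller one otherwise.

\subsection{Mixed individual}

\begin{proposition}[Threshold for individual altruism]\label{pr:MI}
For all $\theta$ and $T$ there is a unique MI-MFNE. Its mean satisfies $m_t/m_0\asymp e^{r_\theta t}$ for $0\le t\le T$, where $r_\theta$ does not depend on $T$. We have $r_0>0$ if and only if Assumption~\ref{as:T} holds. In that case $r_0=r$, and
\[
r_\theta>0\quad\Longleftrightarrow\quad \theta<\theta_*:=\frac{-(ab+kc)}{a\beta+k\gamma}\in(0,1).
\]
The equilibrium cost is then $\gtrsim m_0^2e^{2r_\theta T}$ if $\theta<\theta_*$, and $\lesssim1+T$ if $\theta\ge\theta_*$.
\end{proposition}

\begin{proof}
By~\cite[Theorem IV.1]{DL24}, the equilibria are given by $u=-kY$, where
\[
dY_t=-(bY_t+cX_t+\theta\beta\,\EE Y_t+\theta\gamma m_t)\,dt+Z_tdW_t,\qquad Y_T=gX_T .
\]
The centered pair $(X-m,Y-\EE Y)$ solves the optimality system of a scalar regulator. That system is uniquely solvable, with cost $\lesssim1+T$.

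In the reversed time $\tau=T-t$, the pair $(m,\EE Y)$ solves the linear system with the irreducible Metzler matrix
\[
\begin{pmatrix}-a&k\\c+\theta\gamma&b+\theta\beta\end{pmatrix},
\]
starting from a multiple of $(1,g)$. Let $-r_\theta$ be the Perron root. Both components of the solution started at $(1,g)$ are $\asymp e^{-r_\theta\tau}$. This gives existence, uniqueness, $m_t/m_0\asymp e^{r_\theta t}$ and $|\EE Y_t|\lesssim|m_t|$.

The Perron root is negative exactly when the trace is negative and the determinant is positive. The trace is $-(1-\theta)\beta$, and the determinant is $-(ab+kc)-\theta(a\beta+k\gamma)$. Also $\theta_*<1$, since $a\beta=a^2-ab$. The remaining claims follow.
\end{proof}

Note that $\theta_*\to1$ when $b\to-\infty$ with $a,k,c,\gamma$ fixed.

\subsection{Mixed population}

Let $D$ be the symmetric $N\times N$ matrix with $D_{ij}=1/N$ if $i=j$ or if $i,j\in\rC$, and $D_{ij}=0$ otherwise.

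\begin{theorem}[FBSDE characterization of equilibria]\label{th:FBSDE}
A profile is an equilibrium if and only if $u=-k(Y+DV)$, where, for square integrable martingales $M^i$ and $\tilde M^i$,
\begin{equation}\label{eq:FBSDE}
\begin{aligned}
dY^i_t&=-(bY^i_t+cX^i_t)\,dt+dM^i_t,&Y^i_T&=gX^i_T,\\
dV^i_t&=-(aV^i_t+\beta Y^i_t+\gamma\bar X_t)\,dt+d\tilde M^i_t,&V^i_T&=0 .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Perturb the controls by $(h^j)_j$, with average $\bar h$. The variations of the states start at zero and satisfy
\[
\tfrac d{dt}\delta\bar X=a\,\delta\bar X+\bar h,\qquad \tfrac d{dt}\delta X^j=b\,\delta X^j+\beta\,\delta\bar X+h^j .
\]
It\^o's formula for $Y^j\delta X^j+V^j\delta\bar X$ gives the first variation
\begin{equation}\label{eq:var}
\delta J^j=\EE\int_0^T\big[(u^j_t/k+Y^j_t)h^j_t+V^j_t\bar h_t\big]dt .
\end{equation}
The costs are convex in the controls, so the first order conditions are necessary and sufficient. By~\eqref{eq:var}, they read $u^i/k+Y^i+V^i/N=0$ for $i\in\rNC$, and $u^i/k+Y^i+\frac1N\sum_{j\in\rC}V^j=0$ for $i\in\rC$.
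\end{proof}

We give $\RR^N$ the inner product $\frac1N\sum_ix_iy_i$ and split it orthogonally as $L_0\oplus L_\rC\oplus L_\rNC$. The last two spaces consist of the zero-sum vectors supported on $\rC$ and on $\rNC$. The plane $L_0$ has the orthonormal basis $\one$ and $f=(p\one_\rC-q\one_\rNC)/\sqrt{pq}$. The matrix $D$ equals $0$ on $L_\rC$ and $\varepsilon I$ on $L_\rNC$. On $L_0$ it equals
\[
\begin{pmatrix}q^2+p\varepsilon&(q-\varepsilon)\sqrt{pq}\\(q-\varepsilon)\sqrt{pq}&q(p+\varepsilon)\end{pmatrix}
=\begin{pmatrix}\ell_0&0\\\ell_1&\ell_2\end{pmatrix}\begin{pmatrix}\ell_0&\ell_1\\0&\ell_2\end{pmatrix},\qquad \ell_i\ge0 .
\]
We record that
\begin{equation}\label{eq:ell}
H:=\ell_0^2=q^2+p\varepsilon\le q,\qquad pq\le\ell_1^2+\ell_2^2\le q,\qquad H\ell_2^2=q\varepsilon .
\end{equation}

Let $(m,\xi)$, $(y,\eta)$ and $(V_0,V_1)$ be the coordinates of $X$, $Y$ and $V$ along $(\one,f)$. Thus $m=\bar X$, and $\xi$ measures the gap between the groups. Put $z=\ell_0V_0+\ell_1V_1$ and $w=\ell_2V_1$. With a prime for the derivative in $\tau=T-t$, the drift equations on $L_0$ are
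\begin{equation}\label{eq:S}
\begin{aligned}
m'&=-am+ky+k\ell_0z,&\qquad \xi'&=-b\xi+k\eta+k\ell_1z+k\ell_2w,\\
y'&=cm+by,&\eta'&=c\xi+b\eta,\\
z'&=az+\ell_0(\gamma m+\beta y)+\ell_1\beta\eta,&w'&=aw+\ell_2\beta\eta .
\end{aligned}
\end{equation}
Let $S$ be the matrix of this system and $\Phi(t)=e^{tS}$. It is Metzler when $\beta>0$.

Let $v^{(1)}$ be the solution starting from $(m,y)=(1,g)$, and $v^{(2)}$ the solution starting from $(\xi,\eta)=(1,g)$, with all other coordinates zero. These two span the solutions that satisfy the terminal conditions. For linear forms $x,\tilde x$ on $\RR^6$, define the minor
\[
[x\tilde x]=x(v^{(1)})\,\tilde x(v^{(2)})-x(v^{(2)})\,\tilde x(v^{(1)}),\qquad\text{and put}\quad \Delta=[m\xi].
\]

\begin{proposition}[FBODE characterization of equilibria]\label{pr:ODE}
Suppose that $\beta>0$ and that $\Delta$ does not vanish on $[0,T]$. Then there is a unique equilibrium. It has the form $u_t=-P_tX_t$ with deterministic matrices $P_t$, and with $\tau=T-t$,
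\begin{equation}\label{eq:mean}
\frac{\EE\bar X_t}{m_0}=\frac1{\Delta(\tau+t)}\sum_{x\in\{y,z,\xi,\eta,w\}}\Phi_{\xi x}(t)\,[mx](\tau).
\end{equation}
\end{proposition}

\begin{proof}
The FBSDE splits along the three subspaces. On each of them, consider the matrix solution of the reversed drift equations that satisfies the terminal conditions and whose state block $\mathcal X$ starts at the identity. Let $\mathcal Y$ be its adjoint block. If $\mathcal X$ is invertible on $[0,T]$, differentiation shows that $Q=\mathcal Y\mathcal X^{-1}$ solves the associated Riccati equation. For any solution of the FBSDE, the difference $(Y_t,V_t)-Q(T-t)X_t$ then solves a homogeneous linear BSDE with zero terminal value, so it vanishes. Conversely, the relation $(Y_t,V_t)=Q(T-t)X_t$ defines a solution.

On $L_0$ we have $\det\mathcal X=\Delta$. On $L_\rNC$ and $L_\rC$, each coordinate obeys the right column of~\eqref{eq:S}, with $(\ell_1,\ell_2)$ replaced by $(0,\sqrt\varepsilon)$ and $(0,0)$ respectively. There $\mathcal X$ is a scalar multiple of the identity, and the scalar is at least $e^{-b\tau}$ by (M1).

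Finally, the expectations on $L_0$ solve~\eqref{eq:S} with $(m,\xi)=(m_0,0)$ at $\tau=T$. They therefore equal
\[
\frac{m_0}{\Delta(T)}\Big(\xi(v^{(2)}(T))\,v^{(1)}-\xi(v^{(1)}(T))\,v^{(2)}\Big).
\]
Substituting $v^{(j)}(T)=\Phi(t)v^{(j)}(\tau)$ gives~\eqref{eq:mean}.
\end{proof}

\begin{theorem}[Existence \& Uniqueness for every horizon]\label{th:exist}
If $\beta>0$, then $\Delta(\tau)\ge e^{-(a+b)\tau}$ for all $\tau\ge0$. Hence the game has a unique equilibrium for all $N$, $n$ and $T$.
\end{theorem}

\begin{proof}
By the product rule and $a-b=\beta$, the fifteen minors satisfy
\begin{equation}\label{eq:minors}
\begin{aligned}
{[m\xi]}'&=-(a+b)[m\xi]+k[y\xi]+k[m\eta]+k\ell_0[z\xi]+k\ell_1[mz]+k\ell_2[mw],\\
{[m\eta]}'&=-\beta[m\eta]+c[m\xi]+k[y\eta]+k\ell_0[z\eta],\\
{[y\xi]}'&=c[m\xi]+k[y\eta]+k\ell_1[yz]+k\ell_2[yw],\\
{[y\eta]}'&=2b[y\eta]+c[m\eta]+c[y\xi],\\
{[yz]}'&=(a+b)[yz]+c[mz]+\ell_0\gamma[ym]+\ell_1\beta[y\eta],\\
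{[mw]}'&=k[yw]+k\ell_0[zw]+\ell_2\beta[m\eta],\\
{[yw]}'&=(a+b)[yw]+c[mw]+\ell_2\beta[y\eta],\\
{[z\eta]}'&=(a+b)[z\eta]+c[z\xi]+\ell_0(\gamma[m\eta]+\beta[y\eta]),\\
{[zw]}'&=2a[zw]+\ell_0(\gamma[mw]+\beta[yw])+\ell_1\beta[\eta w]+\ell_2\beta[z\eta],\\
{[\eta w]}'&=(a+b)[\eta w]+c[\xi w],
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:bad}
\begin{aligned}
{[mz]}'&=k[yz]+\ell_1\beta[m\eta]-\ell_0\beta[ym],\\
{[z\xi]}'&=\beta[z\xi]+k[z\eta]+k\ell_2[zw]+\ell_0(\gamma[m\xi]+\beta[y\xi])-\ell_1\beta[\xi\eta],\\
{[\xi w]}'&=\beta[\xi w]+k[\eta w]+k\ell_1[zw]+\ell_2\beta[\xi\eta],\\
{[ym]}'&=-\beta[ym]+k\ell_0[yz],\\
{[\xi\eta]}'&=k\ell_1[z\eta]-k\ell_2[\eta w].
\end{aligned}
\end{equation}
All negative couplings are in~\eqref{eq:bad}. To remove them, put $\delta_0=[ym]$ and split $[\xi\eta]=\delta_1-\delta_2$, where $\delta_i(0)=0$ and
\begin{equation}\label{eq:delta}
\delta_0'=-\beta\delta_0+k\ell_0[yz],\qquad\delta_1'=k\ell_1[z\eta],\qquad\delta_2'=k\ell_2[\eta w].
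\end{equation}
Define $U_0,U_1,U_2$ by
\begin{equation}\label{eq:U}
[mz]=U_0+\ell_0\delta_0,\qquad[z\xi]=U_1+\ell_1\delta_1,\qquad[\xi w]=U_2+\ell_2\delta_2 .
\end{equation}
Then~\eqref{eq:bad} gives
\begin{equation}\label{eq:Up}
\begin{aligned}
U_0'&=k(1-\ell_0^2)[yz]+\ell_1\beta[m\eta],\\
U_1'&=\beta U_1+k(1-\ell_1^2)[z\eta]+k\ell_2[zw]+\ell_0(\gamma[m\xi]+\beta[y\xi])+\ell_1\beta\delta_2,\\
U_2'&=\beta U_2+k(1-\ell_2^2)[\eta w]+k\ell_1[zw]+\ell_2\beta\delta_1 .
\end{aligned}
\end{equation}
Let $\Omega\in\RR^{16}$ consist of the ten minors on the left of~\eqref{eq:minors}, the $\delta_i$ and the $U_i$. Substitute~\eqref{eq:U} into~\eqref{eq:minors}. Together with~\eqref{eq:delta} and~\eqref{eq:Up}, this gives $\Omega'=\cM\Omega$, and $\cM$ is Metzler because $0\le\ell_i\le1$.

At $\tau=0$ we have $[m\xi]=1$, $[m\eta]=[y\xi]=g$ and $[y\eta]=g^2$, and the other coordinates vanish. Hence $\Omega\ge0$ at all times, and $\Delta'\ge-(a+b)\Delta$.
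\end{proof}

We now use this positive system to estimate the mean. Under Assumption~\ref{as:T} and for $q\le1/2$, put
\[
\Lambda(t)=\frac{e^{(a+r)t}}N+\min\big\{q^2e^{(a+r)t},\ qe^{(\rho+r)t}\big\},
\]
and let $t_*>0$ be the solution of $\Lambda(t_*)=1$. Note that $t_*\lesssim\log(1/q)$.

\begin{proposition}[Growth estimates for a small coalition]\label{pr:small}
Under Assumption~\ref{as:T}, there is $q_0\in(0,1/2)$ such that, for all $N$ and $n$ with $q\le q_0$,
\begin{align}
|\EE\bar X_t/m_0|&\lesssim\frac{e^{(r+K\sqrt q)t}}{1+\Lambda(t)}&&\text{for all }0\le t\le T,\label{eq:upper}\\
\EE\bar X_T/m_0&\gtrsim e^{rT}&&\text{for all }T\le t_* .\label{eq:lower}
\end{align}
\end{proposition}

\begin{proof}
We decrease $q_0$ as needed. Put
\[
\chi(t)=\int_0^te^{as+\rho(t-s)}ds,\qquad R=e^{\rho t}+q\chi,\qquad R_0=e^{\rho t}+\ell_2^2\chi\le R,\qquad\Gamma=He^{(a+r)t}\frac{R_0}{R}.
\]
By~\eqref{eq:ell},
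\[
\Gamma\asymp e^{(a+r)t}\Big(\varepsilon+\frac{q^2}{1+qe^{-\rho t}\chi}\Big).
\]
If $a>\rho$, the last denominator is $\asymp1+qe^{(a-\rho)t}$. If $a\le\rho$, it lies in $[1,e^{qt}]$, and the minimum in $\Lambda$ is its first term. In both cases
\begin{equation}\label{eq:Gamma}
e^{-qt}\Lambda(t)\lesssim\Gamma(t)\lesssim\Lambda(t).
\end{equation}

\emph{Step 1: inequalities between the minors.}
Since $\ell_i^2\le1/2$, equations~\eqref{eq:delta} and~\eqref{eq:Up} give $\delta_i'\le2\ell_iU_i'$. Hence
\begin{equation}\label{eq:dU}
0\le\delta_i\le2\ell_iU_i,\qquad [mz]\le2U_0,\qquad[z\xi]\le2U_1 .
\end{equation}
The forms $\varphi=m+\frac{a-r}cy$ and $\psi=\xi+\frac{\rho+b}c\eta$ have positive coefficients and satisfy
\begin{equation}\label{eq:phipsi}
\varphi'=-r\varphi+k\ell_0z,\qquad\psi'=\rho\psi+k(\ell_1z+\ell_2w).
\end{equation}
Consider the nonnegative functions
\[
A=[\varphi\psi],\quad B=[\varphi z],\quad E=[\varphi w],\quad F=[z\psi],\quad G=[zw]+[\psi w].
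\]
All except $A$ vanish at $\tau=0$. We have $\Delta\le A$, $U_0\le B$ and $F\asymp U_1+[z\eta]$. The product rule and~\eqref{eq:dU} give
\begin{equation}\label{eq:agg}
\begin{aligned}
A'&=(\rho-r)A+k(\ell_0F+\ell_1B+\ell_2E),\\
B'&\le(a-r+Kq)B+K\ell_1A,\\
E'&\le(a-r)E+K(\ell_0G+\ell_2A),\\
F'&\le(a+\rho)F+K(\ell_0A+\ell_2G),\\
G'&\le(a+\max\{a,\rho\}+K\sqrt q)G+K(\ell_0E+\ell_2F).
\end{aligned}
\end{equation}
In the other direction, the exact equation
\[
F'=(a+\rho)F+\ell_0(\gamma[m\psi]+\beta[y\psi])+\ell_1\beta(\delta_2-\delta_1)+k\ell_2[zw]
\]
and~\eqref{eq:minors} give
\begin{equation}\label{eq:Flow}
F'\ge(a+\rho-Kq)F+K^{-1}\ell_0A+k\ell_2[zw],\qquad[zw]'\ge2a[zw].
\end{equation}
For small $q$ we thus have $B'\le aB+K\ell_1A$ and $F'\ge aF+K^{-1}\ell_0A$. Integrating both, we obtain
\begin{equation}\label{eq:inv}
\ell_0U_0\lesssim\ell_1F\qquad\text{at all times.}
\end{equation}

\emph{Step 2: the numerator of~\eqref{eq:mean}.}
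Let $S_1$ and $S_2$ be the diagonal blocks of $S$ on $(m,y)$ and on $(z,\xi,\eta,w)$, and let $\Psi(t)=e^{tS_2}$. The Perron root of $S_1$ is $-r<0$.

Start~\eqref{eq:S} from the basis vector of a coordinate $x\neq m$. The solution is nonnegative and $z$ is nondecreasing. Hence $m+y\lesssim\ell_0z+\one_{x=y}e^{-rt}$, and
\[
z'\le(a+Kq)z+\ell_1\beta\eta+K\one_{x=y}e^{-rt}.
\]
By (M1), $\Phi_{\xi x}\le e^{Kqt}\Psi_{\xi x}$ for $x\in\{z,\xi,\eta,w\}$. The function $\Psi_{\xi z}$ is nondecreasing because $b<0$, so also $\Phi_{\xi y}\lesssim e^{Kqt}\Psi_{\xi z}$. With~\eqref{eq:dU}, this yields
\begin{equation}\label{eq:num}
\Big|\frac{\EE\bar X_t}{m_0}\Big|\lesssim\frac{e^{Kqt}\,\cN}{\Delta(\tau+t)},\qquad
\cN:=\Psi_{\xi z}U_0+\Psi_{\xi\xi}[m\xi]+\Psi_{\xi\eta}[m\eta]+\Psi_{\xi w}[mw].
\end{equation}
In $\cN$, the matrix $\Psi$ is evaluated at $t$ and the coordinates of $\Omega$ at $\tau$.

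Along a nonnegative solution of the $S_2$ system, the quantity $\zeta=\ell_1z+\ell_2w$ satisfies $\psi'=\rho\psi+k\zeta$ and $\zeta'\le a\zeta+Kq\psi$. By (M4),
\[
\Psi_{\xi\xi}+\Psi_{\xi\eta}\lesssim e^{K\sqrt qt}R,\qquad\Psi_{\xi z}\lesssim e^{K\sqrt qt}\ell_1\chi,\qquad\Psi_{\xi w}\lesssim e^{K\sqrt qt}\ell_2\chi .
\]
Put $F_*=F(\tau)+\ell_0([m\xi]+[m\eta])(\tau)$. Using~\eqref{eq:inv} and $\ell_1^2\chi\le R$, we get
\begin{equation}\label{eq:num2}
\ell_0\,\cN\lesssim e^{K\sqrt qt}\big(R(t)F_*+\ell_0\ell_2\chi(t)[mw](\tau)\big).
\end{equation}

\emph{Step 3: two lower bounds on the denominator.}
By~\eqref{eq:minors} and~\eqref{eq:Up}, the array
\[
\Theta=\begin{pmatrix}U_0&[m\xi]&[m\eta]&[mw]\\ {[yz]}&[y\xi]&[y\eta]&[yw]\end{pmatrix}
\quad\text{satisfies}\quad
\Theta'\ge\begin{pmatrix}-a&k(1-H)\\c&b\end{pmatrix}\Theta+\Theta S_2^\top
\]
entrywise. The $(1,1)$ entry of the exponential of this $2\times2$ matrix at time $t$ is $\gtrsim e^{-(r+Kq)t}$. Hence
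\begin{equation}\label{eq:den1}
\Delta(\tau+t)\gtrsim e^{-(r+Kq)t}\,\cN .
\end{equation}

For the second bound, let $t\ge3$. We apply (M2) to $\cM$. The arrows $[m\xi]\to[m\eta]$ and $U_1\leftrightarrow[z\eta]$ have weights $\asymp1$. The arrows $[m\eta]\to[z\eta]$, $[mw]\to[zw]$ and $U_1\to[m\xi]$ have weights $\asymp\ell_0$. The arrow $[z\eta]\to[zw]$ has weight $\asymp\ell_2$. Therefore
\[
F(\tau+1)\gtrsim F_*,\qquad[zw](\tau+1)\gtrsim\ell_2F_*+\ell_0[mw](\tau),\qquad\Delta(\tau+t)\gtrsim\ell_0F(\tau+t-1).
\]
Integrate~\eqref{eq:Flow} from $\tau+1$ to $\tau+t-1$, and use $\chi(t-2)\gtrsim\chi(t)$. This gives
\begin{equation}\label{eq:den2}
\Delta(\tau+t)\gtrsim\ell_0e^{(a-Kq)t}\big(R_0(t)F_*+\ell_0\ell_2\chi(t)[mw](\tau)\big).
\end{equation}

By~\eqref{eq:num} and~\eqref{eq:den1}, we have $|\EE\bar X_t/m_0|\lesssim e^{(r+Kq)t}$. For $t\ge3$, by~\eqref{eq:num}, \eqref{eq:num2} and~\eqref{eq:den2}, we also have
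\[
|\EE\bar X_t/m_0|\lesssim e^{K\sqrt qt}\frac{R(t)}{He^{at}R_0(t)}=\frac{e^{(r+K\sqrt q)t}}{\Gamma(t)}.
\]
Since $\Lambda\lesssim1$ on $[0,3]$, these two bounds and~\eqref{eq:Gamma} prove~\eqref{eq:upper}.

\emph{Step 4: the lower bound.}
Let $T\le t_*$. For small $q$ we have $T\le q^{-1/2}$, so the factors $e^{K\sqrt qt}$ are bounded on $[0,T]$ and we absorb them into the constants. By~\eqref{eq:mean} with $\tau=0$,
\[
\EE\bar X_T/m_0=\xi(v^{(2)}(T))/\Delta(T).
\]
Along $v^{(2)}$, the $(\xi,\eta)$ block alone gives $\xi(T)\gtrsim e^{\rho T}$. Moreover $\zeta(1)\gtrsim\ell_1^2+\ell_2^2\ge q/2$, $\zeta'\ge a\zeta$ and $\xi'\ge k\zeta$. Hence $\xi(v^{(2)}(T))\gtrsim e^{\rho T}+qe^{aT}$. It remains to show that
\begin{equation}\label{eq:goal}
A(T)\lesssim e^{-rT}(e^{\rho T}+qe^{aT}).
\end{equation}

Suppose that $a\le\rho$. By~\eqref{eq:agg}, the pair $(A+B+E,\,F+G)$ is dominated by a $2\times2$ system with diagonal $(\rho-r,\,a+\rho)$, shifted by $K\sqrt q$, and off-diagonal entries $K\ell_0$. By (M4), $A(T)\lesssim e^{(\rho-r)T}(1+He^{(a+r)T})$. Here $He^{(a+r)T}\le\Lambda(T)\le1$, so~\eqref{eq:goal} holds.

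Suppose that $a>\rho$. By~\eqref{eq:agg}, the vector $(A,E,F,G)$ is dominated by the system whose matrix is the Kronecker sum of
\[
\begin{pmatrix}-r&K\ell_0\\K\ell_0&a\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\rho&K\ell_2\\K\ell_2&a\end{pmatrix},
\]
shifted by $K\sqrt q$, with a source $k\ell_1B$ in the first equation. We also have $B\lesssim\ell_1\,e^{(a-r)\cdot}*A$, where $*$ is convolution on $[0,t]$. By (M4),
\[
A\lesssim\pi+q\,\pi*e^{(a-r)\cdot}*A,\qquad\pi(t):=(e^{-rt}+He^{at})R_0(t).
\]
Put $\tilde R(t)=e^{-(a-\rho)t}+q$, so that $e^{-at}R\lesssim\tilde R$ and $\int_0^T\tilde R\lesssim1$. We have
\[
e^{-(a-r)t}\pi(t)=e^{-at}R_0(t)+He^{rt}R_0(t).
\]
The last term is increasing in $t$. At $t=T$ it equals $\Gamma(T)e^{-aT}R(T)$, which is $\lesssim\tilde R(T)$ by~\eqref{eq:Gamma}. Since $\tilde R$ is decreasing, $e^{-(a-r)t}\pi\lesssim\tilde R$ on $[0,T]$. Thus $\tilde A=e^{-(a-r)t}A$ satisfies
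\[
\tilde A(t)\lesssim\tilde R(t)+q\int_0^t\tilde A(s)\,ds .
\]
Gronwall's lemma gives $\int_0^T\tilde A\lesssim1$. Hence $\tilde A(T)\lesssim\tilde R(T)$, which is~\eqref{eq:goal}.
\end{proof}

The next result covers coalitions that are not small, and it also controls the fluctuations.

\begin{proposition}[Stability uniformly in $N$ and $T$]\label{pr:stab}
Let Assumption~\ref{as:T} hold and fix $q_1\in(0,1/2)$. There is a constant $K$, depending also on $q_1$, such that the following holds for all $T$ whenever $n\ge2$ and $q\in[q_1,1-q_1]$. We have $\|P_t\|\le K$, and the transition matrix of the equilibrium drift over any time interval of length $t$ has norm at most $Ke^{-t/K}$.
\end{proposition}

\begin{proof}
We regard $(q,\varepsilon)$ as a real parameter in the compact set
\[
\mathcal K=\{q_1\le q\le1-q_1,\ 0\le\varepsilon\le q/2\}.
\]
On $\mathcal K$, the numbers $\ell_0$, $\ell_1$ and $1-\ell_i^2$ are bounded below, but $\ell_2$ vanishes at $\varepsilon=0$. We therefore replace $w$ by $\ell_2w$, and we multiply the coordinates $[mw],[yw],[zw],[\eta w],U_2$ of $\Omega$ by $\ell_2$. We keep the same names. The matrices $S$ and $\cM$ remain Metzler and extend continuously to $\mathcal K$. Arrows that leave the rescaled coordinates lose their factor $\ell_2$, and arrows that enter them now carry $\ell_2^2$.

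\emph{Bounded gains.} Every coordinate now has a path to $[m\xi]$ whose weights are bounded below on $\mathcal K$. Indeed, $[m\eta]$, $[y\xi]$, $[mw]$, $U_0$, $U_1$, $\delta_0$ and $\delta_1$ point to $[m\xi]$ directly, and
\[
[y\eta],[yw]\to[y\xi],\qquad[yz]\to U_0,\qquad[z\eta],[zw]\to U_1,\qquad U_2\to[\eta w]\to\delta_2\to U_1 .
\]
By (M2), $|\Omega(\tau)|\lesssim|\Omega(\tau-1)|\lesssim\Delta(\tau)$ for $\tau\ge1$. The bound $|\Omega|\lesssim\Delta$ is clear on $[0,1]$. By Cramer's rule, the coefficients that express $y,z,\eta,w$ in terms of $(m,\xi)$ are minors divided by $\Delta$. So $P_t$ is bounded on $L_0$.

\emph{Two positive eigenvalues.} If $\varepsilon>0$, then $S$ is irreducible, with simple Perron root $\lambda_1>a$. A Schur complement on $(z,w)$ gives
\[
\det(aI-S)=k^2\beta^2c\,(c+\gamma)\,q\varepsilon>0 .
\]
The characteristic polynomial is negative just to the left of $\lambda_1$. Hence $S$ has an eigenvalue $\lambda_2\in(a,\lambda_1)$.

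If $\varepsilon=0$, the spectrum of $S$ consists of $a$ and the spectrum of the irreducible block $S_5$ obtained by deleting $w$. Its Perron root $\lambda_1$ exceeds $a$, and
\[
\det(-S_5)=-(ab+kc)(a\rho^2-\ell_1^2k\beta c)+\rho^2\ell_0^2k(\beta c-\gamma b).
\]
This is positive, because $a\rho^2-k\beta c=b(ab+kc)>0$. Hence $S_5$ has an eigenvalue $\lambda_2\in(0,\lambda_1)$.

In both cases, $\lambda_1+\lambda_2$ is an eigenvalue of the corresponding system of minors. For $\varepsilon>0$, that system is a linear quotient of $\Omega'=\cM\Omega$, and $\cM$ is irreducible. For $\varepsilon=0$, it is similar to the irreducible principal block of $\cM$ obtained by deleting $\delta_2$ and the five rescaled coordinates. By (M1) and (M3), the diagonal entry of $e^{t\cM}$ at $[m\xi]$ grows at least like $e^{(\lambda_1+\lambda_2)t}$. By the paths above, so does the smallest entry $\mu(t)$ of the row $[m\xi]$ of $e^{t\cM}$.

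\emph{Contraction.} The transition matrix on $L_0$ over an interval of length $t$ is $\mathcal X(\tau)\mathcal X(\tau+t)^{-1}$. As in~\eqref{eq:mean}, each of its entries is a sum of terms of the form (entry of $\Phi(t)$)$\times$(minor at $\tau$)$/\Delta(\tau+t)$. Since $\Delta(\tau+t)\ge\mu(t)|\Omega(\tau)|_1$, its norm is at most $K\|\Phi(t)\|/\mu(t)$ for every $\tau$.

For fixed $t>0$ this bound is continuous on $\mathcal K$, and at each point of $\mathcal K$ it tends to zero as $t\to\infty$. By compactness, there are finitely many positive lengths such that, at each point of $\mathcal K$, the bound is at most $1/2$ for one of them. Iterating, and using the bounded gains on the remaining interval, gives uniform exponential decay.

On $L_\rC$ and $L_\rNC$, the positive scalar solution satisfies $\xi'\ge|b|\xi$. This gives decay at rate $|b|$ in forward time. After rescaling, both $\eta$ and $w$ point to $\xi$ with weight $k$, so the gains are bounded as above.
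\end{proof}

We can now state the main result. Define the \emph{peak} of the equilibrium by
\[
\cP(N,n)=\sup_{T>0}\ \sup_{0\le t\le T}\ |\EE\bar X_t|/|m_0| .
\]

\begin{theorem}[Every coalition prevents the tragedy]\label{th:main}
Let Assumption~\ref{as:T} hold.
\begin{itemize}
\item[i.] For all $N\ge2$ and $1\le n\le N/2$,
\[
\cP(N,n)\asymp\min\big\{(N/n)^{\kappa},\ N^{\kappa_0}\big\}.
\]
\item[ii.] For every $q_1\in(0,1/2)$ there is a constant $K$, independent of $N$, $n$ and $T$, such that the equilibrium social cost is at most $K(1+T)$ whenever $n\ge2$ and $q_1\le n/N\le1-q_1$.
\end{itemize}
\end{theorem}

\begin{proof}
i. Suppose first that $q\le q_0$. The definition of $t_*$ gives $e^{rt_*}\asymp\min\{q^{-\kappa},N^{\kappa_0}\}$, and $\sqrt q\,t_*$ is bounded. By~\eqref{eq:lower} with $T=t_*$, we have $\cP\gtrsim e^{rt_*}$.

For $t\le t_*$, estimate~\eqref{eq:upper} gives $|\EE\bar X_t/m_0|\lesssim e^{rt_*}$. For $t\ge t_*$ we have $\Lambda(t)\ge e^{(r+\nu)(t-t_*)}$, where $\nu=\min\{a,\rho\}$. Decrease $q_0$ so that $K\sqrt{q_0}\le\nu/2$. Then~\eqref{eq:upper} gives
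\[
|\EE\bar X_t/m_0|\lesssim e^{rt_*}e^{-\nu(t-t_*)/2}.
\]

Suppose now that $q_0<q\le1/2$. The claimed order is then $\asymp1$, and $\cP\ge1$. If $n\ge2$, Proposition~\ref{pr:stab} gives $\cP\lesssim1$. If $n=1$, only finitely many $N$ remain, and $\ell_1=0$. The equations for $(m,y,z)$ are then closed and irreducible, with Perron root larger than $a>0$. Hence $\EE\bar X_t/m_0=m(v^{(1)}(T-t))/m(v^{(1)}(T))$ is bounded, by (M3).

ii. In the normalized norm of $\RR^N$, the initial state has a bounded second moment and the noise has total variance $\sigma^2$ per unit of time. By Proposition~\ref{pr:stab} and It\^o's isometry, $\frac1N\sum_i\EE[(X^i_t)^2+(u^i_t)^2]$ is bounded uniformly in $t$, $T$ and $N$.
\end{proof}

For example, take $b=-2$, $\beta=4$ and $k=c=\gamma=1$. The MFG mean grows like $e^t$, and individual altruism stops the growth only if $\theta\ge1/3$. With a coalition, the peak is of order $\min\{q^{-2/3},N^{1/3}\}$. The coalition lowers the order of the peak as soon as it has many more than $\sqrt N$ members.

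We turn to the limit $N\to\infty$. Consider the following system in forward time, where $j\in\{\rNC,\rC\}$ and $m=px^\rNC+qx^\rC$:
\begin{equation}\label{eq:limit}
\begin{aligned}
\dot x^j&=bx^j+\beta m+u^j,&x^j_0&=m_0,\\
\dot y^j&=-by^j-cx^j,&y^j_T&=gx^j_T,\\
\dot v&=-av-\beta y^\rC-\gamma m,&v_T&=0,\\
u^\rNC&=-ky^\rNC,&u^\rC&=-k(y^\rC+qv).
\end{aligned}
\end{equation}
In this system the coalition takes the \emph{controls} of the other agents as given, and it accounts for its effect on their states. In an MP-MFE it takes their mean \emph{state} as given.

\begin{theorem}[Mean field limit of the mixed population]\label{th:limit}
Let $\beta>0$, $T>0$ and $q\in(0,1)$. In i.\ and ii., $q$ is rational and $N$ ranges over the integers for which $n=qN$ is an integer.
\begin{itemize}
\item[i.] System~\eqref{eq:limit} has a unique solution. The expected group averages of the equilibrium states and controls converge to it, uniformly on $[0,T]$, at rate $O(1/N)$.
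\item[ii.] No MP-MFE has these expected states and controls. Moreover, for every MP-MFE there is $\epsilon_0>0$ such that, for every $N$, the profile made of independent copies of its controls is not an $\epsilon_0$-Nash equilibrium.
\item[iii.] Under Assumption~\ref{as:T}, there is $q_2>0$ such that, for $q\le q_2$ and all $T$, every MP-MFE has social cost $\gtrsim q\,m_0^2\,e^{rT}$.
\end{itemize}
\end{theorem}

\begin{proof}
i. After $w$ is replaced by $\ell_2w$, the matrix $S$ is a smooth function of $\varepsilon$ near $0$. At $\varepsilon=0$ we have $w\equiv0$, and~\eqref{eq:S} is~\eqref{eq:limit} in other coordinates, with $z=qv$. The bound on $\Delta$ in Theorem~\ref{th:exist} used only $0\le\ell_i\le1$, so it also holds at $\varepsilon=0$. The solution of the boundary value problem is therefore unique and smooth in $\varepsilon$.

ii. Let $x^j$ and $u^j$ be the expected states and controls of an MP-MFE. Define $y^j$ and $v$ from them by the backward equations in~\eqref{eq:limit}. Optimality against deterministic perturbations gives $u^\rNC=-ky^\rNC$ and $u^\rC=-k\hat y$, where\footnote{The system displayed in~\cite{DL24} has $2q\gamma$ in place of $q\gamma$. We use the coefficient obtained by differentiating the cost in their definition.}
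\begin{equation}\label{eq:hat}
\dot{\hat y}=-(b+q\beta)\hat y-cx^\rC-q\gamma m,\qquad\hat y_T=gx^\rC_T .
\end{equation}
On the other hand, $\tilde y=y^\rC+qv$ satisfies
\[
\dot{\tilde y}=-(b+q\beta)\tilde y-cx^\rC-q\gamma m-pq\beta v .
\]
Suppose that $\hat y\equiv\tilde y$. Then $v\equiv0$. The differences $x^\rC-x^\rNC$ and $y^\rC-y^\rNC$ solve the optimality system of a scalar regulator with zero initial state, so they vanish. The equation for $v$ at time $T$ gives $(\beta g+\gamma)m_T=0$. Thus $(m,y^\rC)$ solves a homogeneous linear system and vanishes at $T$. This contradicts $m_0\ne0$. Hence $\hat y\not\equiv\tilde y$, and the MP-MFE does not solve~\eqref{eq:limit}.

Now let the $N$ agents use independent copies of the MP-MFE controls. By linearity, their expected states are the $x^j$. Add the deterministic function $s(\hat y-\tilde y)$ to the control of every member of the coalition. By~\eqref{eq:var}, the cost $J^\rC$ changes by
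\[
-s\int_0^T(\hat y_t-\tilde y_t)^2dt+s^2K',
\]
where $K'$ does not depend on $N$ or $s$. A small $s>0$ gives a positive gain that is independent of $N$.

iii. For an MP-MFE, the vector
\[
Z=\big(m,\ py^\rNC+q\hat y,\ x^\rC-x^\rNC,\ \hat y-y^\rNC\big)
\]
solves a linear system whose matrix is continuous in $q$. At $q=0$ this matrix is block diagonal. The first block has eigenvalues $r$ and $\beta-r>r$, and the second has eigenvalues $\pm\rho$. The eigenvector for $-\rho$ has a nonzero third coordinate.

Let $\Pi_q$ be the spectral projection on the three eigenvalues near $r$, $\beta-r$ and $\rho$. For small $q$, it is uniformly injective on the vectors with zero third coordinate, and $Z_0$ is such a vector. Hence
\[
|Z_T|\gtrsim|\Pi_qZ_T|\gtrsim e^{rT/2}|\Pi_qZ_0|\gtrsim e^{rT/2}|m_0| .
\]
The terminal conditions give $|Z_T|\lesssim|x^\rNC_T|+|x^\rC_T|$. The social cost is at least $\frac g2\big(p(x^\rNC_T)^2+q(x^\rC_T)^2\big)$, which proves the claim.
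\end{proof}

\begin{proposition}[Cost borne by the coalition]\label{pr:pay}
Under Assumption~\ref{as:T}, for every rational $q\in(0,1)$ and $n=qN$, the equilibrium satisfies
\[
\liminf_{T\to\infty}\ \liminf_{N\to\infty}\ J^\rC\gtrsim m_0^2/q^2 ,
\]
with a constant that does not depend on $q$.
\end{proposition}

\begin{proof}
For the solution of~\eqref{eq:limit}, equation~\eqref{eq:phipsi} reads $\dot\varphi=r\varphi-kq^2v$ in forward time. At $t=0$ we have $y/m_0=[y\xi](T)/\Delta(T)\ge0$, so $\varphi_0/m_0\ge1$. By Proposition~\ref{pr:stab} and Theorem~\ref{th:limit}.i, $\varphi_T\to0$ as $T\to\infty$. Hence, with norms in $L^2(0,T)$,
\[
|m_0|\le kq^2\Big|\int_0^Te^{-rt}v_t\,dt\Big|+o(1)\lesssim q\,\|qv\|+o(1).
\]
We have $qv=-u^\rC/k-y^\rC$, and $\|y^\rC\|\lesssim\|x^\rC\|+|x^\rC_T|$ because $b<0$. Jensen's inequality and Theorem~\ref{th:limit}.i then give $\|qv\|^2\lesssim\liminf_NJ^\rC$.
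\end{proof}

\section{Conclusion \& Future Work}

In the scalar linear quadratic model with identical agents, the two forms of altruism in~\cite{DL24} answer the tragedy of the commons in different ways. Altruism shared by everyone must reach a threshold. A coalition holding any fixed positive share keeps the expected mean bounded over all horizons, and we determined the exact order of the peak. This effect is visible in the mean field limit only if the coalition accounts for its influence on the states of the other agents.

Our proofs use open-loop strategies, unconstrained controls and a single coalition given in advance. We do not know whether the same exponents hold for closed-loop equilibria. It would also be interesting to treat several coalitions of different sizes, nonlinear resource dynamics, and bounded effort, for which we expect a minimal coalition size. Finally, Proposition~\ref{pr:pay} raises the question of which transfers would make agents willing to join the coalition.

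\begin{thebibliography}{99}

\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Japanese Journal of Mathematics}, vol.~2, pp.~229--260, 2007.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines, ``Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle,'' \emph{Communications in Information and Systems}, vol.~6, pp.~221--252, 2006.

\bibitem{CD} R.~Carmona and F.~Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I--II}. Springer, 2018.

\bibitem{Hardin} G.~Hardin, ``The tragedy of the commons,'' \emph{Science}, vol.~162, pp.~1243--1248, 1968.

\bibitem{Ostrom} E.~Ostrom, \emph{Governing the Commons}. Cambridge University Press, 1990.

\bibitem{DL24} G.~Dayan{\i}kl{\i} and M.~Lauri\`ere, ``How can the tragedy of the commons be prevented?: Introducing linear quadratic mixed mean field games,'' arXiv:2409.08235, 2024.

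\bibitem{Freiling} G.~Freiling, ``A survey of nonsymmetric Riccati equations,'' \emph{Linear Algebra and its Applications}, vol.~351--352, pp.~243--270, 2002.

\bibitem{Schwarz} B.~Schwarz, ``Totally positive differential systems,'' \emph{Pacific Journal of Mathematics}, vol.~32, pp.~203--229, 1970.

\bibitem{Muldowney} J.~S. Muldowney, ``Compound matrices and ordinary differential equations,'' \emph{Rocky Mountain Journal of Mathematics}, vol.~20, pp.~857--872, 1990.

\bibitem{CDDL} R.~Carmona, G.~Dayan{\i}kl{\i}, F.~Delarue, and M.~Lauri\`ere, ``From Nash equilibrium to social optimum and vice versa: a mean field perspective,'' arXiv:2312.10526, 2023.

\bibitem{DL25} G.~Dayan{\i}kl{\i} and M.~Lauri\`ere, ``Cooperation, competition, and common pool resources in mean field games,'' arXiv:2504.09043, 2025.

\bibitem{Fujii} M.~Fujii, ``Probabilistic approach to mean field games and mean field type control problems with multiple populations,'' arXiv:1911.11501, 2019.

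\bibitem{CZ} R.~Carmona and X.~Zhu, ``A probabilistic approach to mean field games with major and minor players,'' \emph{Annals of Applied Probability}, vol.~26, pp.~1535--1580, 2016.

\bibitem{CGT} R.~Carmona, C.~V. Graves, and Z.~Tan, ``Price of anarchy for mean field games,'' arXiv:1802.04644, 2018.

\bibitem{Cohen} A.~Cohen, ``Coalitional robustness in mean-field games,'' Parts I and II, arXiv:2612.48489 and arXiv:2612.48499, 2026.

\bibitem{CJ} A.~Cohen and J.~Jian, ``Turnpike properties in linear quadratic Gaussian $N$-player differential games,'' arXiv:2507.11632, 2025.

\bibitem{CZi} A.~Cohen and A.~Zitridis, ``Turnpike estimates and limiting behavior for $N$-player differential games under displacement monotonicity,'' arXiv:2611.31906, 2026.

\end{thebibliography}

\end{document}
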